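# Transfer Learning with Unreliable Source Data Outside the Target Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ambiguity level of Fan, Gao and Klusowski measures the unreliability of a source under the target distribution. It therefore ignores source observations outside the target support. We show that these observations change the minimax rate of non-parametric classification, even when the ambiguity level is zero and the density ratio is at most two. For unknown supports we find the rate up to constants, for all numbers of source, labeled target and unlabeled target observations. In one regime it depends on the product of the source and target sample sizes. For a source with no smoothness, the source data do not improve the rate at all. We then impose a margin condition on the boundary of the target support and find the exact margin exponent at which the common-support rate returns. For a range of smaller exponents, we determine how many target covariates are needed instead. This last lower bound hides misleading source labels on random fractals.

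## 1. Introduction

Source data often come from a broader population than the one to be classified. Their labels may be reliable on the target population and misleading elsewhere. If the target population is known only through a sample, a learner must work out which source observations belong to it.

We study this problem for binary classification. Let $Q$ and $P$ be the target and source distributions, with regression functions $\eta^Q,\eta^P$ and covariate supports $\Omega,\Omega_P\subset\mathbb R^d$. Suppose that $\eta^Q$ has smoothness $\beta$ and margin exponent $\alpha$. Suppose also that, on $\Omega$, the source has relative signal exponent $\gamma$ up to a band error $\Delta$. For sample sizes $n_Q,n_P$, put
$$\delta_Q=n_Q^{-\frac{\beta}{2\beta+d}},\qquad \delta_P=n_P^{-\frac{\beta}{2\gamma\beta+d}}.$$
Fan, Gao and Klusowski (2023), henceforth FGK, obtain the excess risk
$$\big\{\delta_Q\wedge(\delta_P\vee\Delta^{1/\gamma})\big\}^{1+\alpha}\tag{1}$$
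up to logarithms. Their lower bound has $\Omega=\Omega_P$, but their model allows the supports to differ. We ask how close to (1) a classifier can come when they do.

### 1.1 Related Literature

Cai and Wei (2021) proved (1) for $\Delta=0$ and a common support. Liu, Li and Shang (2020) showed that source smoothness $\beta_P\le\gamma\beta$ does not affect this rate, and remarked that $\Omega\subset\Omega_P$ would suffice. By Theorem 1 below, that extension fails if the signal condition is imposed only on $\Omega$. Reeve, Cannings and Samworth (2021) allow different marginals, but relate $\eta^P$ to a smooth $\eta^Q$ on all of $\mathbb R^d$. In the covariate shift model of Kpotufe and Martinet (2021), knowing the marginals does not improve the minimax rate.

The closest earlier work is Ben-David and Urner (2012). For deterministic labels, they showed that an unknown target support makes domain adaptation hard, and they bounded the required sum of the two sample sizes. We take two ideas from them: interleaving the target support with oppositely labeled points, and keeping only source observations that lie near target covariates. Theorem 1 develops these ideas into a sharp rate with label noise and three separate sample sizes. Theorems 2 and 3 treat supports whose geometry restricts such interleaving.

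Exponents involving two bandwidths, similar to our product term, occur in semiparametric problems (Robins et al., 2009; Kennedy et al., 2024). Multiplicative transfer rates also arise when design densities are not bounded below (Schmidt-Hieber and Zamolodtchikov, 2024; Zamolodtchikov, 2026). Our densities are bounded above and below on their supports.

The proof of Theorem 3 builds on moment matching (Lepski, Nemirovski and Spokoiny, 1999) and on its use to conceal zero probabilities (Wu and Yang, 2019). It also uses a variant of Mandelbrot's fractal percolation, with an overlap bound in the spirit of Arias-Castro et al. (2008).

### 1.2 Main Contribution

Let $N\ge n_Q$ be the number of target covariates, labeled or not.

**Unknown supports.** Theorem 1 gives the minimax rate with no logarithmic gap. For example, let $d=2$, $\alpha=\beta=\gamma=1$, $\beta_P=1/2$, $\Delta=0$ and $N=n_Q$. The rate is
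$$
\begin{cases}
n_Q^{-1/2}, & n_P\le n_Q,\\
(n_Pn_Q)^{-1/4}, & n_Q\le n_P\le n_Q^3,\\
n_P^{-1/3}, & n_P\ge n_Q^3 .
\end{cases}
$$
Here the general upper and lower bounds in Appendix A.3 of FGK have source terms $n_P^{-1/4}$ and $n_P^{-1/2}$. Neither is sharp. For $\beta_P=0$, Theorem 1 also shows that two of their upper bounds need a further hypothesis (Remark 2).

**A sharp boundary threshold.** Suppose the target mass within distance $z$ of $\Omega_P\setminus\Omega$ is $O(z^\kappa)$. Theorem 2 yields the smallest $\kappa$ for which (1) holds, up to logarithms, at all sample sizes. This threshold is strictly below the corresponding sufficient condition of FGK.

**The value of unlabeled data.** Theorem 3 determines, for a range of smaller $\kappa$, how many target covariates restore (1). Take $\beta_P=0$ in the example above. For $\kappa\ge1$ the source sample suffices, up to logarithms. For $0<\kappa<1$ the critical number of target covariates is $n_P^{1/\kappa}$. For $\kappa=0$ no finite number suffices.

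### 1.3 Notation and Organization

We write $B(x,z)$ for a closed Euclidean ball and $\mathrm{vol}$ for Lebesgue measure. Constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, may depend on the model parameters but not on $n_P,n_Q,N,\Delta$. A dyadic length is an integer power of two.

Section 2 defines the model. Section 3 treats unknown supports, and Section 4 treats the boundary margin. Appendices A and B contain the proofs of the upper and lower bounds.

## 2. Model

### 2.1 Problem Formulation

We observe $n_P\ge1$ pairs $(X_i^P,Y_i^P)$ from $P$ and $n_Q\ge1$ pairs $(X_i,Y_i)$ from $Q$. We also observe unlabeled covariates $X_{n_Q+1},\dots,X_N$ from $Q_X$. All observations are independent. The setting of FGK is $N=n_Q$.

Write $g_Q=\eta^Q-\frac12$ and $g_P=\eta^P-\frac12$. The Bayes classifier is $f_Q^*=\mathbf 1\{g_Q\ge0\}$, and the excess risk is
$$\mathcal E_Q(\hat f)=2\int|g_Q|\,\mathbf 1\{\hat f\ne f_Q^*\}\,dQ_X.$$
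The signal strength is $s(x)=\{\mathrm{sgn}(g_Q(x))g_P(x)\}\vee0$ on $\Omega_P$, and zero elsewhere. The next four requirements are those of FGK.

**Assumption 1** (Margin). $Q_X(0<|g_Q|\le z)\le C_\alpha z^\alpha$ for all $z>0$.

**Assumption 2** (Band-like Ambiguity). $s(x)\ge C_\gamma|g_Q(x)|^\gamma-\Delta$ for all $x\in\Omega$.

**Condition 1** (Smoothness). The regression functions have versions on $\mathbb R^d$ such that, for $x\ne y$,
$$|g_Q(x)-g_Q(y)|\le C_\beta\|x-y\|^\beta,\qquad |g_P(x)-g_P(y)|\le C_{\beta_P}\|x-y\|^{\beta_P}.$$

**Condition 2** (Strong Density). The set $\Omega$ is compact and $Q_X$ has a density in $[\mu^-,\mu^+]$ on it. Moreover, $\mathrm{vol}(\Omega\cap B(x,z))\ge c_\mu\mathrm{vol}(B(x,z))$ for $x\in\Omega$ and $z<r_\mu$. The same holds for $P_X$ and $\Omega_P$.

Throughout, $\beta\in(0,1]$, $\beta_P,\Delta\in[0,1]$, $\gamma>0$ and
$$0\le\alpha\beta\le d,\qquad \beta_P<\gamma\beta .$$
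The case $\Delta=0$ is the perfect source of FGK, whose ambiguity level is zero.

### 2.2 Boundary of the Target Support

Let $D(x)$ be the distance from $x$ to $\Omega_P\setminus\Omega$, with $D=\infty$ if that set is empty.

**Condition 3** (Boundary Margin). $Q_X(D\le z)\le C_\kappa z^\kappa$ for all $z>0$, where $\kappa\in[0,d]$ and $C_\kappa\ge1$.

For $\kappa=0$ this is void. A fixed Lipschitz domain satisfies it with $\kappa=1$. For a perfect source it is the boundary margin in Corollary 1(2) of FGK, with neighborhoods taken in $\Omega_P$ rather than in $\Omega\cap\Omega_P$.

Let $\Pi_\kappa$ be the class of pairs satisfying all five requirements, and put
$$\mathfrak R_\kappa=\inf_{\hat f}\sup_{(Q,P)\in\Pi_\kappa}\mathbb E\,\mathcal E_Q(\hat f).$$
The lower bounds need the constants to leave room for a construction. We assume that $\mu^-,r_\mu\le1$, and that $\mu^+,1/c_\mu,C_\kappa$ exceed a constant depending only on $d$. We also assume that $C_\alpha$ exceeds a constant depending only on $\alpha,\gamma,C_\beta,C_{\beta_P},C_\gamma$.

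**Remark 1.** FGK initially set each regression function to $1/2$ off its support. Requiring that particular extension to be Hölder would force $\eta^Q=1/2$ on $\partial\Omega$, and the effect studied here would not arise. It would also exclude their own lower bound constructions. Condition 1 is the standard reading, which those constructions use.

## 3. Transfer Learning with Unknown Supports

For $\lambda\in[0,\infty]$, define a source level and a matching level by
$$\delta_S(\lambda)=n_P^{-\frac1{2\gamma+d\lambda}},\qquad \delta_M(\lambda)=(n_PN)^{-\frac1{2\gamma+d/\beta+d\lambda}}.$$
Both equal one at $\lambda=\infty$, and $\delta_S(1/\beta)=\delta_P$. We will use the exponents
$$\lambda_0=\frac{\gamma}{\beta_P}\in(1/\beta,\infty],\qquad \lambda_\kappa=\frac{\alpha+\gamma}{\kappa+\beta_P}\quad(\kappa>0).$$

### 3.1 The Anchored Classifier

Take bandwidths $0<w\le h\le1$ and let $N'=N\wedge\lceil w^{-d}\rceil$. The *anchors* of a query point $x$ are $x$ itself and those of $X_1,\dots,X_{N'}$ that lie in $B(x,h)$. Let $U(x)$ be the union of the balls of radius $w$ around the anchors, and set
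$$\hat f_{h,w}(x)=\mathbf 1\Big\{\sum_{i=1}^{n_P}(2Y_i^P-1)\mathbf 1\{X_i^P\in U(x)\}\ge0\Big\}.$$
The target Bayes label is stable over distance $h$. The source labels can be trusted within distance $w$ of a point known to lie in $\Omega$.

**Proposition 1.** *Let $1/\beta\le\lambda<\infty$. Suppose that $\lambda=\lambda_0$, or that $\gamma\ge1$ and $\lambda=\lambda_\kappa$. Put*
$$\delta=\Delta^{1/\gamma}\vee\delta_P\vee[\delta_S(\lambda)\wedge\delta_M(\lambda)],\qquad h=\delta^{1/\beta},\qquad w=\delta^\lambda .$$
*Then $\sup_{\Pi_\kappa}\mathbb E\,\mathcal E_Q(\hat f_{h,w})\lesssim\delta^{1+\alpha}$.*

### 3.2 Optimal Rate of Excess Risk

The better of this classifier and a target-only classifier is optimal.

**Theorem 1** (Unknown Supports). *For $0\le\kappa\le\alpha\beta_P/\gamma$, and in particular with no boundary condition,*
$$\mathfrak R_\kappa\asymp\Big(\delta_Q\wedge\big\{\Delta^{1/\gamma}\vee\delta_P\vee[\delta_S(\lambda_0)\wedge\delta_M(\lambda_0)]\big\}\Big)^{1+\alpha}.$$

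The bracketed term is the cost of not knowing the support. It depends on $\beta_P$ throughout the range in which the common-support rate does not.

All our hard instances have $dQ_X/dP_X\le2$. When $\Delta=0$ and $\gamma=C_\gamma=1$, they also have $\eta^P=\eta^Q$ on $\Omega$. The lower bounds therefore hold even under covariate shift with a bounded density ratio.

**Remark 2.** For $\beta_P=0$, Theorem 1 gives $\mathfrak R_0\asymp\delta_Q^{1+\alpha}$ for all $n_P$ and $N$. The hard instances have a perfect source and a continuous $\eta^P$. Under the reading in Remark 1, parts 1 and 3 of Theorem 4 in FGK therefore cannot hold for any classifier without a further hypothesis, such as $\Omega_P\subset\Omega$. The proof of their Lemma 3 needs strong signal throughout $B(x,r)\cap\Omega_P$, while their boundary set checks only $B(x,r)\cap\Omega\cap\Omega_P$. This issue does not affect the common-support case.

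## 4. Rates under a Boundary Margin

### 4.1 Few Target Covariates

We now let $\kappa>\alpha\beta_P/\gamma$. When target covariates are scarce, the stopping rule of Cai and Wei (2021), applied to the source sample alone, is nearly optimal.

**Theorem 2** (Few Target Covariates). *Let $\Delta=0$ and $\alpha\beta_P/\gamma<\kappa\le d$, and put*
$$\psi=\delta_P^{1+\alpha}\ \vee\ \delta_S(\alpha/\kappa)^{1+\alpha}\ \vee\ n_P^{-\frac{\kappa+\beta_P/\gamma}{2\beta_P+d}}.$$
*For all sample sizes, $\mathfrak R_\kappa\lesssim\delta_Q^{1+\alpha}\wedge\{\psi\log^C(2n_P)\}$. If $N\lesssim\delta_S(\lambda_0)^{-d/\beta}$, then $\mathfrak R_\kappa\gtrsim\psi$.*

**Corollary 1** (Boundary Threshold). *Let $\Delta=0$ and $\kappa\in[0,d]$. The rate (1) holds over $\Pi_\kappa$ at all sample sizes, up to powers of $\log(2n_P)$, if and only if*
$$\kappa\ \ge\ \kappa^*:=\alpha\beta\ \vee\ \Big\{\beta(1+\alpha)\frac{2\beta_P+d}{2\gamma\beta+d}-\frac{\beta_P}{\gamma}\Big\}.$$

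*Proof.* Since $\beta_P<\gamma\beta$, we have $\kappa^*>\alpha\beta_P/\gamma$. The first term of $\psi$ dominates the other two exactly when $\kappa\ge\kappa^*$. If $\kappa<\kappa^*$, take $N=1$. Theorem 1 or 2 then gives a risk exceeding (1) by a power of $n_P$. ∎

The sufficient condition in Corollary 1(2) of FGK reads $\kappa\ge\beta(1+\alpha)-\beta_P/\gamma$, which is strictly stronger. For $\alpha=\beta=\gamma=1$ and $\beta_P=0$ it asks for $\kappa\ge2$, whereas $\kappa^*=1\vee\frac{2d}{d+2}$. In this case the exponent $\kappa=1$ suffices exactly when $d\le2$.

### 4.2 Many Target Covariates

Under Condition 3, few anchors lie close to $\Omega_P\setminus\Omega$. This allows the wider inner bandwidth $\delta^{\lambda_\kappa}$. The next theorem shows that no other use of the boundary margin gives a better exponent.

**Theorem 3** (Many Target Covariates). *Let $\gamma\ge1$, $\alpha\beta_P/\gamma<\kappa<\alpha\beta$ and $\kappa\le d/2$. For every $\epsilon>0$,*
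$$\Big(\delta_Q\wedge\big\{\Delta^{1/\gamma}\vee\delta_P\vee[\delta_S(\alpha/\kappa)\wedge\delta_M(\lambda_\kappa)]\big\}\Big)^{1+\alpha+\epsilon}\lesssim\mathfrak R_\kappa\lesssim\Big(\delta_Q\wedge\big\{\Delta^{1/\gamma}\vee\delta_P\vee\delta_M(\lambda_\kappa)\big\}\Big)^{1+\alpha},$$
*where the first implicit constant may depend on $\epsilon$.*

The exponents match once $N$ is large enough that $\delta_M(\lambda_\kappa)\le\delta_S(\alpha/\kappa)$. If also $\Delta=0$ and $\kappa\ge d/(2\gamma)$, then $\psi=\delta_S(\alpha/\kappa)^{1+\alpha}$. In that case Theorems 2 and 3 together determine the exponent at all sample sizes.

**Corollary 2** (Critical Number of Covariates). *Take $\lambda=\lambda_0<\infty$ in the setting of Theorem 1, or $\lambda=\lambda_\kappa$ in that of Theorem 3. Put*
$$N^*=n_P^{\frac{d\beta\lambda}{2\gamma\beta+d}}.$$
*If $N\ge N^*$, the minimax rate is (1). If $\Delta=0$, $N\le N^*n_P^{-a}$ and $\delta_Q\ge\delta_Pn_P^{a}$ for some $a>0$, the minimax risk exceeds (1) by a power of $n_P$.*

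*Proof.* We have $\delta_M(\lambda)/\delta_P=(N^*/N)^{1/(2\gamma+d/\beta+d\lambda)}$. In each setting, the level $\delta_S$ in the lower bound exceeds $\delta_P$ by a power of $n_P$. Apply Theorem 1, or Theorem 3 with small $\epsilon$, together with (B.2) below. ∎

## 5. Conclusion

Reliability of a source on the target population does not by itself give the usual transfer rate. The roughness of the source and the geometry of the target support also matter, and unlabeled target data can compensate for them.

With no boundary condition we have determined the rate completely for $\beta_P<\gamma\beta$. Under a boundary margin, some cases remain open. These are intermediate values of $N$ when $2\gamma\kappa<d$, and large $N$ when $\alpha\beta_P/\gamma<\kappa<\kappa^*$ but the hypotheses of Theorem 3 fail. The anchored classifier uses the model parameters, and we have not studied adaptation to them.

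## Appendix A. Proofs of the Upper Bounds

Condition 2 gives $Q_X(B(x,z))\ge cz^d$ for $x\in\Omega$ and $z\le1$, and likewise for $P_X$ on $\Omega_P$. Splitting according to dyadic values of $|g_Q|/\delta$, Assumption 1 gives, for any fixed $c,p>0$,
$$\int|g_Q|\exp\{-c(|g_Q|/\delta)^p\}\,dQ_X\lesssim\delta^{1+\alpha}.\tag{A.1}$$
In particular, points with $|g_Q|\le C\delta$ contribute $O(\delta^{1+\alpha})$ to any excess risk. In this appendix $x\in\Omega$ is a query point, $t=|g_Q(x)|>0$ and $\sigma=\mathrm{sgn}\,g_Q(x)$.

**Lemma 1.** *If $\sigma\int_Ug_P\,dP_X\ge vP_X(U)$ with $v>0$, then*
$$\mathbb P\Big(\sigma\sum_i(2Y_i^P-1)\mathbf 1\{X_i^P\in U\}\le0\Big)\le\exp\{-2n_PP_X(U)v^2\}.$$

*Proof.* Let $p_\pm$ be the probability that a summand equals $\pm\sigma$. Chernoff's bound gives $\{1-(\sqrt{p_+}-\sqrt{p_-})^2\}^{n_P}$. Now use $p_+-p_-\ge2vP_X(U)$ and $(\sqrt{p_+}+\sqrt{p_-})^2\le2P_X(U)$. ∎

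Apply the same lemma to the target sample with $U=B(x,\delta_Q^{1/\beta})$. For $t\ge C\delta_Q$, the majority vote in $U$ errs with probability at most $\exp\{-c(t/\delta_Q)^2\}$. By (A.1), $\mathfrak R_\kappa\lesssim\delta_Q^{1+\alpha}$, which is the rate of Audibert and Tsybakov (2007). The upper bounds in Theorems 1 and 3 follow from this and Proposition 1.

### A.1 Proof of Proposition 1

Let $M=1+N'h^d$. Considering the two possible values of $N'$, the definition of $\delta$ gives
$$M\le3(h/w)^d,\qquad n_Pw^dM\delta^{2\gamma}\ge1.\tag{A.2}$$
Assume $t\ge C_0\delta$ with $C_0$ large, and put $v=C_\gamma(t/2)^\gamma/4$. Every $y\in\Omega\cap B(x,2h)$ has $\sigma g_Q(y)\ge t/2$. By Assumption 2,
$$y\in\Omega_P\quad\text{and}\quad\sigma g_P(y)\ge2v\qquad\text{for all }y\in\Omega\cap B(x,2h).\tag{A.3}$$
This covers the anchors, so $\sigma g_P\ge2v-C_{\beta_P}w^{\beta_P}$ on $U=U(x)$.

**Size of $U$.** Let $Z\ge1$ be the number of cubes in a grid of side $w$ that contain an anchor. Pick one anchor in each. Any point is within distance $w$ of at most $3^d$ of them, so $P_X(U)\ge cw^dZ$.

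Reveal the covariates one at a time. While fewer than $c(h/w)^d$ cubes are occupied, the next covariate occupies a new one with probability at least $ch^d$. Hence $Z$ stochastically dominates $1\vee\{c(h/w)^d\wedge\mathrm{Bin}(N',ch^d)\}$. After decreasing $c$, the binomial Chernoff bound gives
$$\mathbb P(Z<cM)\le e^{-cM},\qquad\text{and hence}\qquad\mathbb E[1/Z]\lesssim1/M.\tag{A.4}$$
These bounds remain true if one covariate is omitted, since $M-h^d\ge M/2$.

**Stochastic error.** Let $\mathcal G$ be the event $\sigma\int_Ug_P\,dP_X\ge vP_X(U)$, and put $y=(t/\delta)^{2\gamma}\ge1$. By Lemma 1, (A.2) and (A.4),
$$\mathbb P(\hat f_{h,w}(x)\ne f^*_Q(x),\ \mathcal G)\le\mathbb Ee^{-cyZ/M}\le e^{-c'y}+e^{-c'(M+y/M)}\le2e^{-c'\sqrt y}.$$
By (A.1), this contributes $O(\delta^{1+\alpha})$ to the risk.

**I. Case of $\lambda=\lambda_0$.** Here $w^{\beta_P}=\delta^\gamma$. For $C_0$ large, $\sigma g_P\ge v$ on $U$, so $\mathcal G$ holds almost surely.

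**II. Case of $\lambda=\lambda_\kappa$.** Let $Z'$ count the anchors with $D\le w$. Then $P_X(U\setminus\Omega)\le Cw^dZ'$, and (A.3) gives
$$\sigma\int_Ug_P\,dP_X\ge2vP_X(U)-Cw^{\beta_P+d}Z'.$$
Markov's inequality yields $\mathbb P(\mathcal G^c)\lesssim w^{\beta_P}t^{-\gamma}\,\mathbb E[Z'/Z]$. In the term of $Z'/Z$ belonging to $X_i$, bound $Z$ below by its value with $X_i$ omitted. Then (A.4) gives
$$\mathbb E[Z'/Z]\lesssim M^{-1}\big[\mathbf 1\{D(x)\le w\}+N'Q_X(B(x,h)\cap\{D\le w\})\big].$$
By Fubini's theorem and Condition 3, the right side has $Q_X$-integral $O(w^\kappa)$. Since $t^{1-\gamma}\le\delta^{1-\gamma}$, the event $\mathcal G^c$ contributes at most $C\delta^{1-\gamma}w^{\kappa+\beta_P}=C\delta^{1+\alpha}$. ∎

### A.2 Proof of the Upper Bound in Theorem 2

Let $S_k$ be the sum of $2Y_i^P-1$ over the $k$ nearest source neighbors of $x$. Put $\Lambda=C_0\log(2n_P)$ and $n=n_P/\Lambda$. We may assume $n\ge1$. Stop at the first $k$ with $|S_k|>\sqrt{2k\Lambda}$ and predict $\mathbf 1\{S_k>0\}$. If there is no such $k$, predict arbitrarily.

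By Hoeffding's inequality, with probability at least $1-2n_Pe^{-\Lambda}$, every $S_k$ is within $\sqrt{2k\Lambda}$ of its mean given the covariates. On that event, suppose that $\sigma g_P\ge v$ at the first $k_0>2\Lambda/v^2$ neighbors. The rule then stops by step $k_0$, and it cannot stop with the wrong sign.

Assumption 2 and Condition 1 give $x\in\Omega_P$ and $\sigma g_P\ge v:=ct^\gamma$ on $\Omega_P\cap B(x,z)$, where
$$z=c\,\big\{t^{1/\beta}\wedge(D(x)\vee t^{\lambda_0})\big\},\qquad t^\infty:=0 .$$
If $nz^dt^{2\gamma}\ge C$, this ball contains more than $2\Lambda/v^2$ source points, except with probability $e^{-\Lambda}$. For large $C_0$, such query points contribute $O(\psi)$ in total.

Every other query point satisfies either $nt^{2\gamma+d/\beta}\lesssim1$, or both
$$D(x)\lesssim(nt^{2\gamma})^{-1/d}\quad\text{and}\quad t\lesssim t_2:=n^{-1/(2\gamma+d\lambda_0)}.$$
Points of the first kind contribute at most $C\delta_P^{1+\alpha}\Lambda^C$. Points of the second kind with $|g_Q|\in(t/2,t]$ contribute at most a constant times
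$$F(t)=t\,\big\{t^\alpha\wedge(nt^{2\gamma})^{-\kappa/d}\big\}.$$
This function equals $t^{1+\alpha}$ up to $t_1=n^{-1/(2\gamma+d\alpha/\kappa)}\le t_2$, and is monotone beyond $t_1$. Its sum over dyadic $t\lesssim t_2$ is therefore at most $C\Lambda\{F(t_1)\vee F(t_2)\}$. Finally, $F(t_1)$ and $F(t_2)$ are the last two terms of $\psi$, with $n$ in place of $n_P$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 A Common Construction

Let $h\le1/2$ be dyadic, and put $t=c_1h^\beta$ and $u=C_\gamma t^\gamma$. Fix $c_1$ small enough that
$$t,u\le\tfrac14,\qquad 2t\le C_\beta(h/2)^\beta,\qquad 64u\le C_{\beta_P}h^{\gamma\beta}.$$
Our standing assumption on $C_\alpha$ is that $C_\alpha\ge c_1^{-\alpha}$.

The *core* of a box is the concentric closed box with half the side lengths. We use the following partition.

- Divide $[0,1]^d$ into *cells* of side $h$. Call $m$ of them *active*, where $1\le m\le h^{\alpha\beta-d}$. Choose these inside a cube of volume at most $2^dmh^d$.
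- Divide each active core into dyadic subcubes, called *leaves*. Let $r$ be the smallest side of a leaf.
- Cut each leaf along the first coordinate into $L$ equal *slabs*, where $L$ is a power of two. The cores of the slabs are the *sites*. A *group* is a set of consecutive slabs obtained by repeatedly halving the leaf.

Let $P_X$ have density $2^d$ on inactive cores, $4^d$ on sites, and zero elsewhere. Each cell has mass $h^d$, and a leaf of side $\ell$ has mass $(2\ell)^d$. On inactive cores, set $Q_X=P_X$ and $g_Q=g_P=0$. On the sites of active cell $j$, set
$$dQ_X/dP_X=q,\qquad g_Q=\sigma_jt,\qquad g_P=\sigma_jG .$$
The $\sigma_j$ are independent uniform signs. The random functions $(q,G)$ are constant on each site. They are drawn independently in each active cell from the same law, independently of the signs. We require:

- **(C1)** The function $q$ takes values in $\{0\}\cup[\frac12,2]$ and averages to one over the sites of each leaf. If $q>0$ on one site of a group, then $q>0$ on at least half of its sites.
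- **(C2)** Either $G=u$ wherever $q>0$, or $G\equiv0$ and $u\le\Delta$.
- **(C3)** $\|G\|_\infty\le\frac14$ and $2\|G\|_\infty\le C_{\beta_P}\{r/(4L)\}^{\beta_P}$.

**Verify margin and ambiguity.** We have $Q_X(0<|g_Q|\le z)=mh^d\,\mathbf 1\{z\ge t\}\le C_\alpha z^\alpha$. Assumption 2 follows from (C2).

**Verify smoothness.** Cores of distinct cells are at least $h/2$ apart. A site in a leaf of side $\ell$ is at least $\ell/(4L)$ from the rest of $\Omega_P$. Hence both Hölder inequalities hold on $\Omega_P$. McShane's extension, truncated to the original range, extends them to $\mathbb R^d$. If $\beta_P=0$, use a truncated Lipschitz extension of $g_P$, which is continuous.

**Verify strong density.** Both densities lie in $[2^d,2\cdot4^d]$ on their supports. Let $x\in\Omega$ lie in a leaf of side $\ell$, and consider the window $x+[-z,z]^d$ with $z\le1$.

If $z\ge\ell$, the window contains a cube of side at least $z/2$ that is a union of leaves or a union of cells. The set $\Omega$ fills at least a fraction $2^{-2d-1}$ of this cube.

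If $z<\ell$, use the product structure of the sites within the leaf. In each of the last $d-1$ coordinates, they cover length at least $z/2$ of the window. In the first coordinate, if $z<\ell/L$, the site of $x$ covers length at least $z/2$. Otherwise the window spans a group of length at least $z/2$ containing $x$. By (C1), sites with $q>0$ cover at least a quarter of that length.

Thus Condition 2 holds for $\Omega$ with a constant depending only on $d$. The same argument applies to inactive cores and to $\Omega_P$.

Only Condition 3 remains to be checked for each prior. Since $\Omega_P\setminus\Omega$ lies in a cube of volume at most $2^dmh^d$, we always have
$$Q_X(D\le z)=0\quad\text{for }z<\frac r{4L},\qquad Q_X(D\le z)\le C_d(mh^d+z^d)\quad\text{for all }z.\tag{B.1}$$

Fix a union $\Gamma$ of leaves in an active cell. Let $X_0$ be an extra draw from $Q_X(\cdot\mid\Gamma)$. Let $\mathcal T$ consist of $X_0$ and the target covariates in that cell. A leaf is *hit* if it contains a point of $\mathcal T$. Let $\mathrm{TV}$ be the total variation distance between the two laws, given $\sigma_j=\pm1$, of $\mathcal T$ together with the source pairs in the cell. The law of $\mathcal T$ itself does not depend on $\sigma_j$.

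**Lemma 2.** *Suppose the prior is supported on $\Pi_\kappa$, $\mathrm{TV}\le1/4$ and $n_Qh^dt^2\le1/128$. Then $\mathfrak R_\kappa\ge tmP_X(\Gamma)/2$.*

*Proof.* By (C1), $Q_X(\Gamma)=P_X(\Gamma)$. So cell $j$ contributes at least
$$2tP_X(\Gamma)\,\mathbb P\big(\hat f(X_0)\ne\mathbf 1\{\sigma_j=1\}\big)$$
to the Bayes risk. The allocation of observations to cells has a fixed law. Given this allocation, the data in other cells are independent of $\sigma_j$ and of the data in cell $j$. Given also $\sigma_j$, the target labels in cell $j$ are independent $\mathrm{Ber}(\frac12+\sigma_jt)$ variables, independent of the remaining data.

For $t\le1/4$, the Kullback–Leibler divergence between $\mathrm{Ber}(\frac12+t)$ and $\mathrm{Ber}(\frac12-t)$ is at most $16t^2$. By the inequalities of Pinsker and Jensen, the labels add at most $(8n_Qh^dt^2)^{1/2}\le1/4$ to the total variation. The error probability is thus at least $1/4$. Sum over $j$. ∎

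Unless stated otherwise, $\Gamma$ is the whole core, so that $P_X(\Gamma)=h^d$.

First take a single leaf, $L=2$, $q\equiv1$ and $m=\lfloor h^{\alpha\beta-d}\rfloor$. The supports agree, so Condition 3 holds. The choice $G\equiv u$ gives $\mathrm{TV}^2\le8n_Ph^du^2$. If $u\le\Delta$, the choice $G\equiv0$ gives $\mathrm{TV}=0$. Lemma 2 then recovers the bound of Cai and Wei (2021) and FGK, for every $N$:
$$\mathfrak R_\kappa\gtrsim\{\delta_Q\wedge(\delta_P\vee\Delta^{1/\gamma})\}^{1+\alpha}.\tag{B.2}$$

### B.2 Proofs of the Lower Bounds in Theorems 1 and 2

**Proposition 2.** *There is $c_0>0$ with the following property. Let $h\le1/2$ be dyadic, $0<w\le h$ and $h^{\gamma\beta}\le w^{\beta_P}$. Suppose that*
$$n_Qh^{2\beta+d}\le c_0,\qquad n_Ph^{2\gamma\beta}(1+Nh^d)w^d\le c_0,$$
*and that $w^\kappa\ge h^d$ or $Nh^d\le c_0$. Then $\mathfrak R_\kappa\gtrsim h^\beta(h^{\alpha\beta}\wedge w^\kappa)$.*

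*Proof.* Take $L=2$ and a dyadic $r\in(w/4,w/2]$. Independently in each leaf, choose one site uniformly at random. Set $(q,G)=(2,u)$ on it and $(q,G)=(0,-u)$ on the other site. Requirements (C1) and (C2) are immediate. Requirement (C3) holds because $2u\le C_{\beta_P}w^{\beta_P}/32\le C_{\beta_P}(r/8)^{\beta_P}$.

Given $\mathcal T$, the function $G$ is known on hit leaves. On the other leaves it is independent across leaves and symmetric under $G\mapsto-G$. The source data in those leaves therefore have the same law for both signs. Each source point in a hit leaf contributes at most $16u^2$ to the Kullback–Leibler divergence.

**I. Case of $w^\kappa\ge h^d$.** Let all leaves have side $r$, and take $m=\lfloor h^{-d}(h^{\alpha\beta}\wedge w^\kappa)\rfloor\ge1$. Condition 3 follows from (B.1), since $mh^d\le(32z)^\kappa$ for $z\ge r/8$. The expected number of hit leaves is at most $1+Nh^d$, so
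$$\mathrm{TV}^2\le8u^2n_P(1+Nh^d)(2r)^d.$$
Lemma 2 applies for small $c_0$.

**II. Case of $w^\kappa<h^d$.** Take $m=1$. Let $\Gamma$ be a corner cube of the core with dyadic side $b\in(w^{\kappa/d}/4,w^{\kappa/d}/2]$, so that $r\le b\le h/2$. Divide $\Gamma$ into leaves of side $r$. Divide the rest of the core into $2^d-1$ leaves of each side $b,2b,\dots,h/4$.

For $z<h/2$, a point of $\Omega$ with $D\le z$ lies in a leaf of side at most $8z$. It therefore lies in the corner cube of side $b\vee16z$. Together with (B.1), this gives $Q_X(D\le z)\le C_d(b^d+z^d)\mathbf 1\{z\ge r/8\}$. Condition 3 follows because $b^d\le w^\kappa$.

With probability at least $1-Nh^d$, we have $\mathcal T=\{X_0\}$. Hence $\mathrm{TV}\le Nh^d+\{8u^2n_P(2r)^d\}^{1/2}$. Lemma 2 applies with $P_X(\Gamma)=(2b)^d\gtrsim w^\kappa$. ∎

Below, "$h\approx y$" means that $h$ is the dyadic number in $(cy/2,cy]$, for a sufficiently small constant $c$.

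*Proof of Theorem 1.* By (B.2), it suffices to show $\mathfrak R_\kappa\gtrsim\delta^{1+\alpha}$ for $\delta=\delta_Q\wedge\delta_S(\lambda_0)\wedge\delta_M(\lambda_0)$. Take $h\approx\delta^{1/\beta}$. If $\beta_P>0$, put $w=h^{\beta\lambda_0}$. Then $w^\kappa\ge h^{\alpha\beta}\ge h^d$, and the sample size conditions of Proposition 2 follow from the definition of $\delta$. If $\beta_P=0$, then $\kappa=0$, and any sufficiently small $w$ satisfies the conditions. ∎

*Proof of Theorem 2.* Each choice of $h$ below is at most $c\,\delta_S(\lambda_0)^{1/\beta}$. Hence $n_Qh^{2\beta+d}\le Nh^d\le c_0$. The assumption on $N$ also gives $\delta_Q\gtrsim\delta_P$, so (B.2) yields the first term of $\psi$.

The second term matters only if $\kappa<\alpha\beta$. In that case apply Proposition 2 with $h\approx\delta_S(\alpha/\kappa)^{1/\beta}$ and $w=h^{\alpha\beta/\kappa}$. The inequality $h^{\gamma\beta}\le w^{\beta_P}$ holds because $\kappa>\alpha\beta_P/\gamma$.

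For the third term, take $h\approx\delta_S(\lambda_0)^{1/\beta}$. Write $h=c'\delta_S(\lambda_0)^{1/\beta}$ and put $w=c'n_P^{-1/(2\beta_P+d)}$. Then
$$w\le h,\qquad h^{\gamma\beta}\le w^{\beta_P},\qquad n_Ph^{2\gamma\beta}w^d=(c')^{2\gamma\beta+d},\qquad h^\beta\asymp w^{\beta_P/\gamma}.$$
Proposition 2 gives $\mathfrak R_\kappa\gtrsim w^{\kappa+\beta_P/\gamma}$, as required. ∎

### B.3 Proof of the Lower Bound in Theorem 3

Condition 3 permits the interleaving of Section B.2 only at a coarse scale $R$. Holes in $\Omega$ at a finer scale $r$ can occupy only a fraction of about $(r/R)^\kappa$ of an active cell. We put such holes on random fractals and give them a source signal strong enough to cancel the signal on $\Omega$. One moment matching argument hides the sign from the source sample. A second hides the fractals from the target sample.

Write $\lambda=\lambda_\kappa$. The hypotheses give $1/\beta<\alpha/\kappa<\lambda$. By (B.2), we may assume $\delta_M(\lambda)\ge\delta_P$, or equivalently $N\delta_M(\lambda)^{d\lambda}\le1$. Put $\delta=\delta_Q\wedge\delta_S(\alpha/\kappa)\wedge\delta_M(\lambda)$. It suffices to prove
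$$\mathfrak R_\kappa\gtrsim\delta^{(1+\alpha)/(1-a)}\qquad\text{for each fixed }a\in(0,1).$$

Fix an integer $K>2d\lambda/a$, and let $L=2^K$ and $m=\lfloor h^{\alpha\beta-d}\rfloor$. Let $R$ and $r$ be the smallest dyadic lengths with
$$R^\kappa\ge C_1t^\alpha,\qquad r\ge C_2t^\lambda .$$
We choose $C_1$ and then $C_2$ large, depending on $K$. Finally take $h\approx\delta^{1/\{\beta(1-a)\}}$, with the constant in $\approx$ chosen last. This makes $t$ as small as we wish and gives $t/\delta\le t^a$. Hence $r<R\le h/2$, and
$$n_Qh^dt^2,\qquad n_Pu^2R^d,\qquad n_PNu^2h^dr^d,\qquad Nr^d\qquad\text{are all at most }Ct^a.\tag{B.3}$$
Divide each active core into *blocks* of side $R$, and each block into leaves of side $r=2^{-J}R$. Then $1\le J\lesssim\log(1/t)$.

**Random fractals.** Start from a block and perform $J$ steps of dyadic subdivision. Step $j$ is a *thinning step* if $\lfloor j\kappa/d\rfloor>\lfloor(j-1)\kappa/d\rfloor$. At a thinning step, independently keep one uniformly chosen child of each current cube. At any other step, keep all children. The cubes kept after step $j$ fill a fraction
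$$\rho_j=2^{-d\lfloor j\kappa/d\rfloor}\in[2^{-j\kappa},2^{d-j\kappa}]$$
of the block. Call the final set of leaves $F$, and put $\rho=\rho_J$. Each leaf belongs to $F$ with probability $\rho$. Let $\langle\cdot,\cdot\rangle$ be the inner product under $P_X$ conditioned on the block.

**Lemma 3** (Overlap). *For independent copies $F,F'$, the variable $W=\rho^{-2}\langle\mathbf 1_F,\mathbf 1_{F'}\rangle$ satisfies $\mathbb Ee^{W/(4J)}\le2$.*

*Proof.* Let $Z_j$ count the cubes kept by both copies after step $j$. Its mean is $z_j=2^{jd}\rho_j^2$, which is at least one because $\kappa\le d/2$. Put $W_j=Z_j/z_j$, so that $W_0=1$ and $W_J=W$. Only thinning steps change $W_j$. At such a step $Z_j$ is conditionally $\mathrm{Bin}(Z_{j-1},2^{-d})$. Thus, for $0\le y\le1$,
$$\mathbb E[e^{yW_j}\mid Z_{j-1}]\le\exp\{W_{j-1}z_j(e^{y/z_j}-1)\}\le e^{(y+y^2)W_{j-1}}.$$
Starting from $y=1/(4J)$, the first $J$ iterates of $y\mapsto y+y^2$ are at most $1/(2J)$. Hence $\mathbb Ee^{W/(4J)}\le e^{1/(2J)}\le2$. ∎

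**The source signal.** The blocks are constructed independently. In each block, draw the following independent variables, which we call its *skeleton*.

- Let $\nu$ be the number of fixed points of a uniform permutation of $K$ letters. Then $\nu\le K$ and $\mathbb P(\nu=0)\ge1/3$. Its first $K$ factorial moments equal one, as for a Poisson(1) variable.
- Let $F_1,\dots,F_K$ be copies of $F$.
- Let $\theta_1,\dots,\theta_K$ be copies of a bounded variable $\theta$ with $\mathbb E\theta=-1$ and $\mathbb E\theta^l=0$ for odd $l$ with $3\le l\le K$.

To obtain $\theta$, take an odd polynomial on $[-1,1]$ that is orthogonal to those powers and has negative inner product with the identity. Add a small multiple of it to the uniform density, and rescale the resulting variable.

Let $p>0$ be a small constant depending only on $K$. Independently for each $i\le\nu$ and each leaf of $F_i$, index $i$ *marks* one uniformly chosen site with probability $p$, and otherwise marks nothing. Define
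$$G(y)=u\Big(1+\frac{L}{p\rho}\sum_{i\le\nu}\theta_i\,\mathbf 1\{i\text{ marks the site of }y\}\Big).$$
Then
$$|G|\le\bar G:=C_Ku\Big(1+\rho^{-1}\sum_{i\le K}\mathbf 1_{F_i}\Big).\tag{B.4}$$

**Lemma 4** (Odd Moments). *For odd $l\le K$ and points $y_1,\dots,y_l$ in sites of one block, $\mathbb E\prod_{i=1}^lG(y_i)=0$.*

*Proof.* The expectation depends on $\nu$ only through its first $l$ factorial moments. We may therefore replace $\nu$ by a Poisson(1) variable, so that $G-u$ is compound Poisson. An index marks a given site with probability $p\rho/L$. Hence the first cumulant of $G(y)$ is $u(1+\mathbb E\theta)=0$. Every joint cumulant of order $l'\ge2$ is a multiple of $\mathbb E\theta^{l'}$. So all cumulants of odd order at most $K$ vanish. Every partition of $\{1,\dots,l\}$ has a part of odd size, and the moment–cumulant formula gives the claim. ∎

**The target density.** Consider first a leaf with at least one mark. Let $n_k$ count its groups of $2^k$ slabs that contain a mark. Since $K\ge n_0\ge\dots\ge n_K=1$, there is a smallest $k<K$ with $n_k=n_{k+1}$. Each marked group of size $2^k$ then has an unmarked sibling. Put $q=0$ on these marked groups, $q=2$ on their siblings, and $q=1$ elsewhere. This satisfies (C1) and removes every marked site from $\Omega$.

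Now consider an unmarked leaf that lies in exactly $j$ of $F_1,\dots,F_\nu$. Draw its vector of $q$-values independently from a law $\pi_j$ on
$$\mathcal Q=\Big\{q\in[\tfrac12,\tfrac32]^L:\ \sum_iq_i=L\Big\}.$$
Let $\pi_0$ be uniform.

**Lemma 5** (Hiding the Holes). *For small $p=p(K)$, the laws $\pi_j$ can be chosen so that, in every leaf, $\mathbb E[\phi(q)\mid\text{skeleton}]=\int\phi\,d\pi_0$ for every polynomial $\phi$ of degree at most $K$.*

*Proof.* A leaf lying in $j\ge1$ of the fractals is marked with probability $p_j\le Kp$. Let $\omega_j$ be the law of $q$ given that it is marked. Let $\mathcal K$ be the reproducing kernel, in $L^2(\pi_0)$, of the polynomials of degree at most $K$ on the hyperplane $\sum_iq_i=L$.

The function $\chi_j(q)=\int\mathcal K(q,q')\,\omega_j(dq')$ is bounded on $\mathcal Q$ by a constant depending only on $K$. It satisfies $\int\phi\chi_j\,d\pi_0=\int\phi\,d\omega_j$, and in particular $\int\chi_j\,d\pi_0=1$. For small $p$,
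$$d\pi_j=\frac{1-p_j\chi_j}{1-p_j}\,d\pi_0$$
is therefore a probability law. The mixture $(1-p_j)\pi_j+p_j\omega_j$ has the required moments. ∎

**Verify membership in $\Pi_\kappa$.** Requirements (C1) and (C2) hold by construction. By (B.4) and $\lambda(\kappa+\beta_P)=\alpha+\gamma$,
$$\|G\|_\infty\le C_Ku(R/r)^\kappa\le C_K'C_1t^{\alpha+\gamma}r^{-\kappa}\le C_K'C_1C_2^{-(\kappa+\beta_P)}r^{\beta_P}.$$
So (C3) holds for large $C_2$.

For Condition 3, let $r/(4L)\le z\le R$. Take the largest $j\le J$ with $2^{-j}R\ge z$, so that $2^{-j}R\le4Lz$. The set $\Omega_P\setminus\Omega$ is covered by the step-$j$ cubes of at most $K$ fractals per block. Tripling these cubes covers its $z$-neighborhood. Therefore
$$Q_X(D\le z)\le C_dK\rho_jmh^d\le C_Kt^\alpha(z/R)^\kappa\le z^\kappa$$
for large $C_1$. All other values of $z\le1$ are covered by (B.1), since $mh^d\le R^\kappa$ for large $C_1$.

**Conditioning on the target covariates.** Fix an active cell, and let $k_I$ count the source points in block $I$. Let $\mathcal G$ be the event that each leaf contains at most $K$ points of $\mathcal T$ and that every $k_I$ is at most $k^*=t^{a/2}u^{-2}$. By (B.3), $\mathbb Ek_I\le Ct^{a/2}k^*$. A union bound and the binomial Chernoff bound give, for small $t$,
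$$\mathbb P(\mathcal G^c)\le r^{-d}\big[\{N(2r)^d\}^K+2^{-k^*}\big].$$
This tends to zero with $t$, because $aK>d\lambda$ and $k^*\gtrsim1/t$.

Condition on $\mathcal T$ and on the counts $k_I$, and suppose $\mathcal G$ holds. The posterior is the prior reweighted by $\prod_{x\in\mathcal T}q(x)$, so the blocks remain independent. Given the skeleton, the marks and $q$-values in different leaves are independent. By Lemma 5, the conditional mean of the weight does not depend on the skeleton. Consequently, *the skeleton and the marks in leaves that are not hit jointly keep their prior law*.

**The distance within one block.** Fix a block with $k\ge1$ source points, and let $\vartheta$ be its fraction of hit leaves. In this step, expectations refer to the posterior. Relative to the law with fair labels, the source data in the block have densities
$$\mathcal L_\pm=\mathbb E\prod_{i\le k}\{1\pm2(2Y_i^P-1)G(X_i^P)\}.$$
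With probability at least $1/3$, we have $\nu=0$ and $G\equiv u$. Since $ku^2\le t^{a/2}$ is small, the arithmetic–geometric mean inequality gives
$$\mathcal L_++\mathcal L_-\ge\tfrac23(1-4u^2)^{k/2}\ge\tfrac12 .$$
Let $G'$ be an independent posterior copy of $G$. Put $A=\langle G,G'\rangle$ and $\varphi(y)=(1+4y)^k-(1-4y)^k$. The squared Hellinger distance satisfies
$$H^2=\int\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le2\int(\mathcal L_+-\mathcal L_-)^2=4\,\mathbb E\varphi(A).$$

Write $A=A_0+A_1$, where $A_1$ is the contribution of the hit leaves. Let $V=4k\langle\bar G,\bar G'\rangle$, and let $V_1$ be the contribution of the hit leaves to $V$.

The moment $\mathbb EA_0^l$ is the integral of $\{\mathbb E\prod_{i\le l}G(y_i)\}^2$ over points in leaves that are not hit. By Lemma 4, it vanishes for odd $l\le K$. Since $\varphi$ is odd,
$$|\mathbb E\varphi(A_0)|\le2\,\mathbb E\sum_{l>K}\frac{V^l}{l!}\le2\,\mathbb E[V^{K+1}e^V].$$
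The mean value theorem gives $|\varphi(A)-\varphi(A_0)|\le2V_1e^V$. The law of the fractals is invariant under automorphisms of the dyadic tree, which act transitively on the leaves. Hence $\mathbb E[V_1e^V]=\vartheta\,\mathbb E[Ve^V]$.

By (B.4), $V\le C_Kku^2(1+\bar W)$, where $\bar W$ is an average of $K^2$ variables distributed as $W$. Lemma 3 and Jensen's inequality give $\mathbb Ee^{V/v}\le3$ for $v=4C_KJku^2$. On $\mathcal G$ we have $v\le CJt^{a/2}\le1/2$. Thus $\mathbb E[V^le^V]\le C_lv^l$ for each $l$, and
$$H^2\lesssim\vartheta Jku^2+(Jt^{a/2})^{K+1}.\tag{B.5}$$

**Summing over blocks.** The counts $k_I$ are independent of $\mathcal T$, so $\mathbb E\sum_I\vartheta_Ik_I\le n_P(1+Nh^d)(2r)^d$. There are at most $r^{-d}$ blocks. By (B.3), (B.5) and $aK>2d\lambda$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_IH_I^2\Big]\lesssim Jt^a+J^{K+1}t^{a/2}.$$
Squared Hellinger distance is subadditive over products, and total variation is at most $H$. Hence
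$$\mathrm{TV}\le\mathbb P(\mathcal G^c)+C\big(Jt^a+J^{K+1}t^{a/2}\big)^{1/2}\le\tfrac14$$
for small $t$. Lemma 2 now gives $\mathfrak R_\kappa\gtrsim tmh^d\asymp t^{1+\alpha}\asymp\delta^{(1+\alpha)/(1-a)}$. ∎
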